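\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\xb}{\bar{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{A Short Proof of Second-Order Necessary Conditions and Exact Penalty
for Mathematical Programs with Switching Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liu, Lv and Zhao obtained second-order necessary conditions, local error
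bounds and a local exact penalty for mathematical programs with switching
constraints (MPSC). We give a short, self-contained proof of these results.
Every constant rank hypothesis is handled by one estimate, which is read off from
the stationarity equation of a quadratic penalty. The proof needs no rank theorem,
inverse function theorem or multiplier rule. It also shows that, under the piecewise
weak constant rank condition, piecewise second-order quasi-normality is ordinary
piecewise quasi-normality. One case of a corollary of Chen et al.\ is false, and
we include a counterexample.

\medskip\noindent
\textbf{Keywords} Switching constraints $\cdot$ Second-order necessary conditions
$\cdot$ Constant rank $\cdot$ Error bound $\cdot$ Exact penalty

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C30 $\cdot$ 90C33 $\cdot$ 90C46
\end{abstract}

\section{Introduction}

A switching constraint requires at least one of two given functions to vanish.
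Classical constraint qualifications tend to fail where both vanish, so programs with
such constraints have a theory of their own. Its first-order part was developed by
Mehlitz \cite{Mehlitz}, Li and Guo \cite{LiGuo}, and Liang and Ye \cite{LiangYe}.

Chen, Liu, Lv and Zhao \cite{CLLZ} studied the second-order part. Their main
theorem says that a strongly stationary local minimizer satisfies the strong
second-order necessary condition, for every multiplier, under a constraint
qualification formulated with arcs, and hence under the relaxed constant rank
constraint qualification (RCRCQ). A weak version holds under the weak constant rank
condition (WCR); see \cite[Theorems 5.1, 5.2 and Corollaries 5.1, 5.2]{CLLZ}.
Their companion result is a local error bound, and thus an exact penalty. It assumes
that every branch satisfies WCR and second-order quasi-normality, or that every branch
satisfies the constant rank of the subspace component condition (CRSC); see
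\cite[Theorems 6.1--6.3]{CLLZ}.

The difficulty in these results is to produce feasible points from a rank hypothesis.
For second-order conditions this is traditionally done with the rank theorem
\cite{Janin,AES}. The simplest complete proof we know is that of Ribeiro and Sachine
\cite{RS}, whose key lemma is quoted in \cite{CLLZ}. It derives a normal form from the
inverse function theorem, changes variables again to obtain a $C^2$ arc, and
differentiates the objective and constraints twice along that arc. The recent papers
\cite[Lemma 2.3]{AHRS} and \cite[Lemma 3.5]{ZLLX} also use the rank theorem.
The error bounds have separate proofs. The one under second-order quasi-normality
extends a theorem of Bai, Song and Zhang \cite{BSZ}. The one under piecewise CRSC,
found earlier in \cite[Theorem 5.1]{LiangYe}, rests on the error bound theorem for
nonlinear programs in \cite{AHSS,KMO,GZL}. The usual approach to CRSC first shows that
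certain inequalities are locally equalities; see also \cite{ARS}.

In this paper we prove both the main theorem and its companion from one observation.
If $y$ minimizes $\|y-x\|^2+s\|\sigma(y)\|^2$, then $x-y$ lies in the row space of
$\nabla\sigma(y)$. When the rank is constant, $\nabla\sigma(y)$ is uniformly
injective on that space, and so $\|x-y\|$ is at most a constant times
$\|\sigma(x)-\sigma(y)\|$. This brings the following simplifications.
\begin{itemize}
\item The second-order conditions under rank hypotheses need no coordinate changes
and no smooth arcs. We use only compactness, Fermat's rule, the mean value inequality,
Taylor's formula and continuity of singular values.
\item The error bound under CRSC takes one more minimization and a sign argument.
We neither rewrite the constraint system nor show that CRSC persists at nearby points.
\item The error bound under second-order quasi-normality reduces to a first-order
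statement, because WCR makes the second-order clause automatic.
\end{itemize}

Several ingredients are borrowed. Quadratic penalties are a classical substitute for
the implicit function theorem \cite{McShane}, and they lead to the Abadie condition
through sequential optimality conditions and normal cones \cite{AMRS}. Error bounds
are obtained in \cite{MS,AHSS} by bounding the multipliers of a projection problem.
Lemma~\ref{lem:rank} is closest to these arguments, but it never needs multipliers to
exist or to be bounded. Once feasible points are available, we expand the Lagrangian
as in the textbook proof \cite[Theorem 12.5]{NW} and its Abadie-type version
\cite{ABHS}. Thus, in the cases where arcs are simply assumed, our proof shortens that
of \cite{CLLZ} but is not new. The contribution lies in the cases with a rank
hypothesis.

Section~\ref{sec:pre} contains the notation and the basic estimate, which is applied to
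the constraint qualifications in Section~\ref{sec:cq}. Section~\ref{sec:so} proves the
main theorem, and Section~\ref{sec:ep} treats the error bound and the exact penalty.

\section{Preliminaries}\label{sec:pre}

We use the Euclidean norm and the induced matrix norm. Open balls are written
$\mathbb{B}_\varepsilon(x)$, and $a^+:=\max\{a,0\}$. The symbol $\nabla$ denotes the
gradient of a function or the Jacobian of a mapping, and a subscript set selects
components of a vector. The problem is
\begin{equation}\label{mpsc}\tag{MPSC}
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad
G_k(x)H_k(x)=0\quad(k=1,\dots,l),
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\R^m$, $h:\R^n\to\R^p$ and $G,H:\R^n\to\R^l$ are $C^2$.
Fix a point $\xb$ of the feasible set $\F$ and put
\begin{align*}
\I_g&:=\{i: g_i(\xb)=0\},& \I_{GH}&:=\{k: G_k(\xb)=0=H_k(\xb)\},\\
\I_G&:=\{k: G_k(\xb)=0\ne H_k(\xb)\},& \I_H&:=\{k: G_k(\xb)\ne0=H_k(\xb)\}.
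\end{align*}
The Lagrangian is
$\ell(x,\lambda,\rho,\mu,\nu):=f(x)+\lambda^\top g(x)+\rho^\top h(x)
+\mu^\top G(x)+\nu^\top H(x)$.
An \emph{$S$-multiplier} is a vector $(\lambda,\rho,\mu,\nu)$ with
$\nabla_x\ell(\xb,\lambda,\rho,\mu,\nu)=0$ and $\lambda\ge0$, such that
$\lambda,\mu,\nu$ vanish outside $\I_g,\I_G,\I_H$, respectively. If one exists,
$\xb$ is called \emph{$S$-stationary}.

For $A\subseteq\I_g$ and $B_1,B_2\subseteq\I_{GH}$, define
\[
\sigma_{A,B_1,B_2}:=\big(g_A,\ h,\ G_{\I_G\cup B_1},\ H_{\I_H\cup B_2}\big).
\]
All these mappings vanish at $\xb$. A \emph{branch} is a pair
$\beta=(\beta_1,\beta_2)$ of disjoint sets with union $\I_{GH}$. Its active constraints
are $c_\beta:=\sigma_{\I_g,\beta_1,\beta_2}$. The components indexed by $\I_g$ are
inequalities, and the others are equalities. Set
\[
\Lambda_\beta:=\{w:\nabla c_\beta(\xb)^\top w=0,\ w_{\I_g}\ge0\},\qquad
\I_\beta^-:=\{i\in\I_g: w_i>0\text{ for some }w\in\Lambda_\beta\}.
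\]
Dividing $w$ by $w_i$ shows that $\I_\beta^-$ is the set called $\I_g^-$ in \cite{CLLZ}.
We say that a mapping has \emph{constant rank} if the rank of its Jacobian is constant
near $\xb$.

\begin{definition}[{\cite[Definitions 2.2 and 2.3]{CLLZ}}]
The point $\xb$ satisfies
\begin{enumerate}
\item[(i)] MPSC-RCRCQ if every $\sigma_{A,B_1,B_2}$ has constant rank;
\item[(ii)] MPSC-WCR if $\sigma_{\I_g,\I_{GH},\I_{GH}}$ has constant rank;
\item[(iii)] MPSC-PWCR if $c_\beta$ has constant rank for every branch $\beta$;
\item[(iv)] MPSC-PCRSC if $\sigma_{\I_\beta^-,\beta_1,\beta_2}$ has constant rank for
every branch $\beta$.
\end{enumerate}
\end{definition}

MPSC-LICQ means that $\nabla\sigma_{\I_g,\I_{GH},\I_{GH}}(\xb)$ has independent rows,
and it implies MPSC-RCRCQ. The rank hypotheses enter our proofs only through the next
lemma.

\begin{lemma}\label{lem:rank}
Let $\sigma:\R^n\to\R^q$ be a $C^1$ mapping of constant rank with $\sigma(\xb)=0$.
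There is $\gamma>0$ such that, for each $x$ near $\xb$, some point $y(x)$ satisfies
\begin{equation}\label{eq:key}
\sigma(y(x))=0,\qquad \gamma\|x-y(x)\|\le\|\sigma(x)\|.
\end{equation}
Consequently:
\begin{enumerate}
\item[\rm(i)] if $\nabla\sigma(\xb)d=0$, there are points $\xi(t)=\xb+td+o(t)$,
$t\downarrow0$, with $\sigma(\xi(t))=0$;
\item[\rm(ii)] if $\nabla\sigma(\xb)^\top w=0$, then
$w^\top\sigma(x)=o(\|\sigma(x)\|)$ as $x\to\xb$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of $\nabla\sigma$ are continuous and the number of nonzero ones is
constant near $\xb$, so the nonzero ones stay away from zero. Hence there are
$\gamma,\varepsilon>0$ such that, for all $z,z'\in\mathbb{B}_{2\varepsilon}(\xb)$,
\begin{equation}\label{eq:sv}
\|\nabla\sigma(z)v\|\ge2\gamma\|v\|\quad\forall\,v\in\range\nabla\sigma(z)^\top,
\qquad\|\nabla\sigma(z)-\nabla\sigma(z')\|\le\gamma .
\end{equation}
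Fix $x\in\mathbb{B}_\varepsilon(\xb)$. For $s=1,2,\dots$, let $y^s$ minimize the
coercive function $y\mapsto\|y-x\|^2+s\|\sigma(y)\|^2$. Its value at $\xb$ is less than
$\varepsilon^2$, so $y^s\in\mathbb{B}_{2\varepsilon}(\xb)$ and $\sigma(y^s)\to0$.
Fermat's rule gives $x-y^s=s\nabla\sigma(y^s)^\top\sigma(y^s)$. By the mean value
inequality and \eqref{eq:sv},
\[
\|\sigma(x)-\sigma(y^s)\|\ge\|\nabla\sigma(y^s)(x-y^s)\|-\gamma\|x-y^s\|
\ge\gamma\|x-y^s\|.
\]
Any cluster point $y(x)$ of $\{y^s\}$ therefore satisfies \eqref{eq:key}.

For (i), take $\xi(t):=y(\xb+td)$ and note that $\sigma(\xb+td)=o(t)$. For (ii), note
that $y(x)\to\xb$ as $x\to\xb$. Since $\sigma$ is $C^1$, this gives
$\sigma(x)=\nabla\sigma(\xb)(x-y(x))+o(\|x-y(x)\|)$. Multiply by $w^\top$ and use
\eqref{eq:key}.
\end{proof}

We use Taylor's formula in the following form. If $\varphi$ is $C^2$,
$\nabla\varphi(\xb)=0$ and $\xi(t)=\xb+td+o(t)$, then
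\begin{equation}\label{eq:taylor}
d^\top\nabla^2\varphi(\xb)d
=\lim_{t\downarrow0}\frac{2\,[\varphi(\xi(t))-\varphi(\xb)]}{t^2}.
\end{equation}
Here $\xi$ need not even be continuous for $t>0$.

\section{Constraint qualifications of (MPSC)}\label{sec:cq}

The linearization cone $\mathcal{L}$ consists of the vectors $d$ such that
\[
\nabla g_{\I_g}(\xb)d\le0,\qquad
\nabla\sigma_{\emptyset,\emptyset,\emptyset}(\xb)d=0,\qquad
\big(\nabla G_k(\xb)^\top d\big)\big(\nabla H_k(\xb)^\top d\big)=0\quad(k\in\I_{GH}).
\]
It contains the critical cone and the critical subspace,
\[
\mathcal{C}:=\{d\in\mathcal{L}:\nabla f(\xb)^\top d\le0\},\qquad
\tilde{\mathcal{C}}:=\ker\nabla\sigma_{\I_g,\I_{GH},\I_{GH}}(\xb).
\]
Write $\I(d):=\{i\in\I_g:\nabla g_i(\xb)^\top d=0\}$, so that $\I(d)=\I_g$ for
$d\in\tilde{\mathcal{C}}$.

\begin{definition}
A vector $d\in\mathcal{L}$ is \emph{attainable} if, for small $t>0$, there are points
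$\xi(t)$ with
\begin{equation}\label{eq:att}
\xi(t)=\xb+td+o(t),\qquad \xi(t)\in\F,\qquad g_i(\xi(t))=0\quad(i\in\I(d)).
\end{equation}
MPSC-SSOCQ (respectively, MPSC-WSOCQ) holds at $\xb$ if, for each nonzero $d$ in
$\mathcal{L}$ (respectively, $\tilde{\mathcal{C}}$), some twice differentiable arc
$\xi:[0,\delta)\to\R^n$ satisfies \eqref{eq:att}.
\end{definition}

Definitions 3.1 and 3.2 of \cite{CLLZ} also ask certain $G_k$ and $H_k$ to vanish along
the arc. We do not need to assume this.

\begin{lemma}\label{lem:att}
\begin{enumerate}
\item[\rm(i)] Under MPSC-SSOCQ or MPSC-RCRCQ, every $d\in\mathcal{L}$ is attainable.
\item[\rm(ii)] Under MPSC-WSOCQ, MPSC-WCR or MPSC-PWCR, every
$d\in\tilde{\mathcal{C}}$ is attainable.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $0$ is always attainable, so the two arc conditions need no argument. Under
MPSC-WCR, take $B_1=B_2=\I_{GH}$. Under MPSC-RCRCQ or MPSC-PWCR, take
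$B_1:=\{k\in\I_{GH}:\nabla G_k(\xb)^\top d=0\}$ and $B_2:=\I_{GH}\setminus B_1$.
In each case $\sigma:=\sigma_{\I(d),B_1,B_2}$ has constant rank and
$\nabla\sigma(\xb)d=0$. Lemma~\ref{lem:rank}(i) gives zeros $\xi(t)=\xb+td+o(t)$ of
$\sigma$. At these points $h$ and $g_{\I(d)}$ vanish, and the switching constraints
hold because $B_1\cup B_2=\I_{GH}$. For $i\notin\I(d)$, either $g_i(\xb)<0$ or
$\nabla g_i(\xb)^\top d<0$, so $g_i(\xi(t))<0$ for small $t>0$.
\end{proof}

\begin{remark}
Smooth arcs are not used below, but those of \cite[Lemmas 3.1, 3.5 and 3.6]{CLLZ} can
be recovered with the projected differential equation of Fiacco and McCormick
\cite{FM}. Let $M(x)$ consist of rows of $\nabla\sigma(x)$ that form a basis of the row
space at $\xb$. By constant rank, $P:=\mathrm{Id}-M^\top(MM^\top)^{-1}M$ is a $C^1$
projector onto $\ker\nabla\sigma$ near $\xb$. The solution of $\xi'=P(\xi)d$,
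$\xi(0)=\xb$, is $C^2$, with $\xi'(0)=d$ and $(\sigma\circ\xi)'=0$. It can be used in
the proof above, although it does not give the estimate \eqref{eq:key}.
\end{remark}

\section{Second-order necessary conditions of (MPSC)}\label{sec:so}

\begin{definition}
An $S$-stationary point $\xb$ satisfies MPSC-SSONC (respectively, MPSC-WSONC) if
\[
d^\top\nabla^2_{xx}\ell(\xb,\lambda,\rho,\mu,\nu)d\ge0
\]
for every $S$-multiplier $(\lambda,\rho,\mu,\nu)$ and every $d$ in $\mathcal{C}$
(respectively, $\tilde{\mathcal{C}}$).
\end{definition}

We can now prove the main theorem of \cite{CLLZ} together with its constant rank
corollaries.

\begin{theorem}\label{th:so}
Let $\xb$ be an $S$-stationary local minimizer of \eqref{mpsc}.
\begin{enumerate}
\item[\rm(i)] Each of MPSC-SSOCQ, MPSC-RCRCQ and MPSC-LICQ at $\xb$ implies MPSC-SSONC.
\item[\rm(ii)] Each of MPSC-WSOCQ, MPSC-WCR and MPSC-PWCR at $\xb$ implies MPSC-WSONC.
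\end{enumerate}
\end{theorem}

\begin{proof}
Fix an $S$-multiplier and put $\varphi:=\ell(\cdot,\lambda,\rho,\mu,\nu)$, so that
$\nabla\varphi(\xb)=0$. At feasible points near $\xb$ we have $G_k=0$ for $k\in\I_G$,
because $H_k\ne0$ there, and likewise $H_k=0$ for $k\in\I_H$. Thus
$\varphi=f+\lambda^\top g$ on $\F$ near $\xb$.

Take $d\in\mathcal{C}$ in case (i) and $d\in\tilde{\mathcal{C}}$ in case (ii). Then
$\lambda$ vanishes outside $\I(d)$. In case (ii) this holds because $\I(d)=\I_g$.
In case (i) it holds because every term on the right of
\[
0=\nabla\varphi(\xb)^\top d
=\nabla f(\xb)^\top d+\sum_{i\in\I_g}\lambda_i\nabla g_i(\xb)^\top d
\]
is nonpositive, hence zero. Lemma~\ref{lem:att} provides points $\xi(t)$ as in
\eqref{eq:att}. For small $t>0$ they satisfy
\[
\varphi(\xi(t))=f(\xi(t))\ge f(\xb)=\varphi(\xb),
\]
and \eqref{eq:taylor} gives $d^\top\nabla^2\varphi(\xb)d\ge0$.
\end{proof}

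Corollary 5.1 of \cite{CLLZ} also lists MPSC-PCRSC as sufficient for MPSC-SSONC. That
case is false. The obstruction is familiar in nonlinear programming
\cite[Example 3.2]{RS}, \cite{AHRS}.

\begin{example}\label{ex:crsc}
In $\R^4$ let $f=x_2$, $g_1=-x_2$, $g_2=-x_2-x_1^2$, $G_1=x_3$ and $H_1=x_4$. The point
$\xb=0$ is a global minimizer. Both branches have $\Lambda_\beta=\{0\}$, so
$\I_\beta^-=\emptyset$ and MPSC-PCRSC holds. The $S$-multiplier $\lambda=(0,1)$,
$\mu=\nu=0$ gives $\ell=-x_1^2$, while $(1,0,0,0)^\top\in\mathcal{C}$. Hence MPSC-SSONC
fails. By Theorem~\ref{th:so}, MPSC-SSOCQ fails too, contrary to
\cite[Lemma 3.4]{CLLZ}.
\end{example}

\section{Exact penalty for MPSC}\label{sec:ep}

The penalty function of \cite{CLLZ} is $f+\kappa R$, where
\[
R(x):=\Big(\|g^+(x)\|^2+\|h(x)\|^2
+\sum_{k=1}^l\min\{G_k(x)^2,H_k(x)^2\}\Big)^{1/2}.
\]
The \emph{local error bound} holds at $\xb$ with constant $\alpha>0$ if
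$\dist_\F(x)\le\alpha R(x)$ for all $x$ near $\xb$. It yields exactness by Clarke's
argument \cite{Clarke}.

\begin{theorem}\label{th:pen}
Let $\xb$ be a local minimizer of \eqref{mpsc} at which the local error bound holds with
constant $\alpha$, and let $L_f$ be a Lipschitz constant of $f$ near $\xb$. Then $\xb$
is a local minimizer of $f+\kappa R$ for every $\kappa\ge\alpha L_f$.
\end{theorem}

\begin{proof}
Let $x$ be near $\xb$ and let $y$ be a point of $\F$ nearest to $x$. Then
$\|y-\xb\|\le2\|x-\xb\|$, so
$f(\xb)\le f(y)\le f(x)+L_f\|x-y\|\le f(x)+\kappa R(x)$. Finally, $R(\xb)=0$.
\end{proof}

\begin{definition}[{\cite[Section 6]{CLLZ}}]\label{def:qn}
MPSC piecewise second-order quasi-normality (MPSC-PSOQN) holds at $\xb$ if there are no
branch $\beta$, nonzero $u\in\Lambda_\beta$ and sequence $x^s\to\xb$ such that, with
$c:=c_\beta$, both of the following hold:
\begin{gather}
u_ic_i(x^s)>0\quad\text{for all $s$ and all $i$ with }u_i\ne0,\label{eq:sign}\\
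d^\top\nabla^2(u^\top c)(\xb)d\ge0\quad\text{for all }d\in\ker\nabla c(\xb).
\label{eq:curv}
\end{gather}
\end{definition}

\begin{remark}
The definition in \cite{CLLZ} includes multipliers for inactive inequalities, but its
sign condition forces them to vanish. It also prints $\mu_k$ in the sign condition for
$H_k$, which we read as the multiplier $\nu_k$ of $H_k$. This correction is necessary.
At $0\in\R^2$, the system $g=x_1$, $h=x_2$, $G=x_2+x_1^2$, $H\equiv-1$ satisfies
MPSC-PWCR and the printed condition, since a violation would require
$G(x^s)<0<h(x^s)$. Yet $\F=\{0\}$ and $R(-t,0)=t^2$ for small $t>0$, so the error
bound fails.
\end{remark}

Let $r_\beta$ be obtained from $c_\beta$ by replacing each $g_i$ with $g_i^+$, and let
$\Omega_\beta:=r_\beta^{-1}(0)$. The next lemma is a form of the standard slope
criterion for error bounds \cite{Ioffe,WuYe}. We include its proof.

\begin{lemma}\label{lem:slope}
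Fix a branch and omit the subscript $\beta$. Suppose that no $\alpha>0$ satisfies
$\dist_\Omega\le\alpha\|r\|$ near $\xb$. Then there are a nonzero $u\in\Lambda$ and a
sequence $x^s\to\xb$ satisfying \eqref{eq:sign} and
\begin{equation}\label{eq:res}
0<\|r(x^s)\|\le2u^\top c(x^s).
\end{equation}
\end{lemma}

\begin{proof}
Choose $z^s\to\xb$ with $\dist_\Omega(z^s)>s\|r(z^s)\|$, and let $x^s$ minimize the
coercive function $x\mapsto\|r(x)\|+\|x-z^s\|/s$. Comparison with $z^s$ gives
\[
\|x^s-z^s\|\le s\|r(z^s)\|<\dist_\Omega(z^s)\le\|z^s-\xb\|,
\]
so $x^s\to\xb$ and $r(x^s)\ne0$. Put $u^s:=r(x^s)/\|r(x^s)\|$. Since $\|r\|^2$ is $C^1$
with gradient $2\nabla c^\top r$, the function $\|r\|$ has gradient
$\nabla c(x^s)^\top u^s$ at $x^s$. By minimality,
$\|r(x)\|\ge\|r(x^s)\|-\|x-x^s\|/s$ for all $x$, so this gradient has norm at most
$1/s$. Along a subsequence, $u^s$ therefore converges to a unit vector $u\in\Lambda$.

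If $u_i\ne0$ and $s$ is large, then $r_i(x^s)$ has the sign of $u_i$ and hence equals
$c_i(x^s)$. It follows that $u^\top c(x^s)/\|r(x^s)\|=u^\top u^s\to1$. Discarding
finitely many terms gives \eqref{eq:sign} and \eqref{eq:res}.
\end{proof}

\begin{theorem}\label{th:eb}
The local error bound holds at $\xb\in\F$ under either of the following assumptions:
\begin{enumerate}
\item[\rm(i)] MPSC-PWCR and MPSC-PSOQN hold at $\xb$;
\item[\rm(ii)] MPSC-PCRSC holds at $\xb$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x$ near $\xb$, the branch with $\beta_1:=\{k\in\I_{GH}:|G_k(x)|\le|H_k(x)|\}$
satisfies $\|r_\beta(x)\|=R(x)$. A point of $\Omega_\beta$ nearest to $x$ lies within
$2\|x-\xb\|$ of $\xb$, so it satisfies the inactive inequalities and belongs to $\F$.
Thus $\dist_\F(x)\le\dist_{\Omega_\beta}(x)$. As there are finitely many branches, it
suffices to bound each $\dist_{\Omega_\beta}$ by a multiple of $\|r_\beta\|$ near
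$\xb$. Suppose this is impossible for some $\beta$, and take $u$ and $x^s$ from
Lemma~\ref{lem:slope}.

(i) Let $d\in\ker\nabla c(\xb)$. Lemma~\ref{lem:rank}(i) gives zeros
$\xi(t)=\xb+td+o(t)$ of $c$. Applying \eqref{eq:taylor} to $\varphi=u^\top c$, we obtain
$d^\top\nabla^2(u^\top c)(\xb)d=0$. Hence \eqref{eq:curv} holds along with
\eqref{eq:sign}, which contradicts MPSC-PSOQN.

(ii) Let $J$ consist of $\I_\beta^-$ and the equality indices. Then $\sigma:=c_J$ has
constant rank, and every $w\in\Lambda$ vanishes outside $J$. By \eqref{eq:res},
\[
0<\|r(x^s)\|\le2u_J^\top\sigma(x^s).
\]
So $\sigma(x^s)\ne0$, and we may assume that $\sigma(x^s)/\|\sigma(x^s)\|$ converges to
a unit vector $v$. Lemma~\ref{lem:rank}(ii) gives
\begin{equation}\label{eq:orth}
w_J^\top v=0\qquad\forall\,w\in\Lambda .
\end{equation}
Taking $w=u$ yields $\|r(x^s)\|=o(\|\sigma(x^s)\|)$. Hence $v_i=0$ at the equality
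indices and $v_i\le0$ for $i\in\I_\beta^-$. Every term $w_iv_i$ in \eqref{eq:orth} is
therefore nonpositive, and so is zero. For each $i\in\I_\beta^-$ some $w\in\Lambda$ has
$w_i>0$. Thus $v=0$, a contradiction.
\end{proof}

\begin{remark}
The computation in (i) applies to every $u\in\Lambda_\beta$; a similar identity appears
in \cite[Lemma 3.6]{AHRS}. Under MPSC-PWCR, clause \eqref{eq:curv} can therefore be
deleted from Definition~\ref{def:qn}. What remains is ordinary quasi-normality of each
branch. So \cite[Theorem 6.2]{CLLZ} is an instance of the fact that quasi-normality
implies an error bound \cite{MT}, which Lemma~\ref{lem:slope} reproves. The proof of
(ii) needs only $C^1$ data.
\end{remark}

Combining Theorems~\ref{th:pen} and \ref{th:eb} gives the exact penalty.

\begin{corollary}
If a local minimizer $\xb$ of \eqref{mpsc} satisfies assumption {\rm(i)} or {\rm(ii)}
of Theorem~\ref{th:eb}, then it is a local minimizer of $f+\kappa R$ for all
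sufficiently large $\kappa$.
\end{corollary}

\section{Conclusion}

We have proved the second-order, error bound and exact penalty theorems of \cite{CLLZ}
under their original hypotheses, with Lemma~\ref{lem:rank} as the only tool for constant
rank. The accompanying corollaries follow as well, except for the MPSC-PCRSC case of
the strong second-order condition, which Example~\ref{ex:crsc} refutes. The switching
structure served only to select the constraints to which the lemmas are applied. Taking
$l=0$ gives the same short proofs for ordinary nonlinear programs.

\end{document}
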